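# An Unconditional Representation Hierarchy for Model-based, Policy-based, and Value-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning (RL) agent may approximate the model, the optimal policy, or the optimal value function. Feng and Zhong separated these targets for exact representation by constant-depth networks, under unproved complexity assumptions. We prove separations that need no assumption and hold for approximation at every depth. We first construct finite Markov decision processes (MDPs) of horizon $H$ whose model is a constant-depth ReLU network with $O(H^3)$ neurons. Every network with at most $2^{H/2-3}$ neurons earns an exponentially small return and predicts the optimal value hardly better than a constant. We then raise the hardness of the first decision from $\mathsf{NP}$ to exponential-time Arthur–Merlin games, so that this one-bit function of an $n$-bit input has no polynomial-size circuits. Finally, we separate all three targets within one MDP and show that the largest gap in size between policy and approximate value is a factor $H$, up to logarithms. Our models use integers longer than the $O(\log n)$ bits allowed by Feng and Zhong. For their two separations, any word length $\omega(\log n)$ suffices, while an unconditional proof at $O(\log n)$ would separate $\mathsf{PSPACE}$ from non-uniform $\mathsf{TC}^0$.

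## 1 Introduction

Guarantees for RL with function approximation usually assume that the function class contains the object being learned. Whether this is reasonable depends on the object. Feng and Zhong (2023) proposed an ordering in which models are the simplest, optimal policies come next, and optimal values are the hardest.

They gave two kinds of MDPs with models in $\mathsf{AC}^0$. In the first, the optimal policy and value are $\mathsf{NP}$-complete. In the second, the optimal policy is in $\mathsf{AC}^0$ and the value is $\mathsf P$-complete. Assuming $\mathsf{TC}^0\ne\mathsf{NP}$ and $\mathsf{TC}^0\ne\mathsf P$, respectively, they deduced that the hard objects are not computed exactly by log-precision multi-layer perceptrons (MLPs) of constant depth and polynomial size.

The superpolynomial size separations that we know of either rest on a conjecture (Allender et al., 2002; Liberatore, 2004) or restrict the depth (Dong et al., 2020; Zhu et al., 2024). This leaves a basic question.

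> *Can an MDP with a small model and a short horizon provably defeat every small policy network and value network, however deep?*

### 1.1 Our Contributions

The answer is yes. Table 1 collects the results.

| MDP | Model | Policy | Value |
|---|---|---|---|
| Digit MDP, approximation (Cor. 3.4a) | $O(H^3)$ | $2^{\Omega(H)}$ | $2^{\Omega(H)}$ |
| Digit MDP, exact (Cor. 3.4b) | $O(1)$ | $2^{\Omega(H)}$ | $2^{\Omega(H)}$ |
| $\mathsf{AMEXP}$ MDP (Thm. 3.7) | $\mathrm{poly}(n)$ | not in $\mathsf{P/poly}$ | not in $\mathsf{P/poly}$ |
| Doubling MDP (Thm. 4.1) | $O(1)$ | $O(1)$ | $2^{\Omega(H)}$ at constant depth |
| Digit MDP, many shifts (Thms. 4.2, 4.3) | $O((\log\log H)^3)$ | $H^{1\pm o(1)}$ | $H^{2\pm o(1)}$ |

*Table 1: Numbers of neurons. All bounds are unconditional. Lower bounds allow any depth unless marked.*

- **Model versus policy and value.** We obtain an exponential gap at every depth, with arbitrary real weights, on average over the initial state. At constant depth the gap is doubly exponential. A second construction gives a lower bound on Boolean inputs against all polynomial-size circuits.
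- **Policy versus value.** We give one MDP in which the three targets have different complexities. We also prove a nearly matching upper bound on the value. Thus the first step of the hierarchy can cost exponential size, while the second costs only a factor $O(H)$ at constant accuracy.
- **Precision and architecture.** We locate the word lengths at which such results become provable without new circuit lower bounds. We also extend the exponential bounds to Transformers.

Our MDPs differ from those of Feng and Zhong in having longer words and large action sets, and most have stochastic transitions. We do not remove their assumptions for models with $O(\log n)$-bit words. Proposition 5.2 states the obstacle.

### 1.2 Related Works

**Representation Complexity in RL.** Dong et al. (2020) give the closest unconditional result. In their MDP on $[0,1)$, earning $0.92$ of the optimal return requires $2^{\Omega(H)}$ linear pieces, and the optimal policy has $2^{H+1}$ pieces. This forces exponential width at constant depth, but only $\Omega(H)$ neurons in general. Our policies need $2^{2^{\Omega(H)}}$ pieces. Zhu et al. (2024) place an optimal value outside $\mathsf{AC}^0$. Ghugare et al. (2026) prove a hierarchy for time-bounded policies with bounded description length.

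**Classic Computational Complexity Results.** Allender et al. (2002) use interactive proofs to exclude small approximately optimal policies in factored MDPs, assuming $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$. Liberatore (2004) proves conditional results on succinct policies and exact values. We follow Allender et al. in treating the agent as a prover and the environment as a verifier.

**Interactive Proofs with Long Numbers.** Ivanov and de Rougemont (1999) showed that real-valued messages take an additive verifier beyond parallel polynomial time. They also showed that one real constant then gives protocols for all Boolean languages; see also Baartse and Meer (2016). The principle behind our construction is theirs.

Our recursion resembles that of Fischer and Rabin (1974). Halving claims and recombining them at random follows Pietrzak (2019), in the subset-sum form of Block et al. (2021). Lemma 3.5 scales up an argument of Drucker (2011), and we count linear pieces as in Telgarsky (2016). What we add is a verifier that is a very small, explicit ReLU network, and the resulting separations for RL.

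### 1.3 Notations

We write $\langle X\rangle=\{0,\dots,X-1\}$, $\sigma(z)=\max\{z,0\}$, and $\beta_j=2^{2^j}$. Thus $\beta_0=2$ and $\beta_j=\beta_{j-1}^2$. Logarithms have base two.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a horizon $H$, a reward function $r$, and an initial distribution. Its transition is $s'=F(s,a,\xi)$, where $\xi$ is fresh uniform noise. The *model* is the pair $(F,r)$.

States, actions and noise are vectors of integers, called *words*. A network receives one word per input coordinate, as in the embeddings of Feng and Zhong.

We use the usual value functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$. The *return* is $J(\pi)=\mathbb E\,V_1^\pi(s_1)$. The total reward of an episode always lies in $[0,1]$.

### 2.2 Function Approximation in Model-based, Policy-based, and Value-based RL

A *network* $f$ of depth $L$ has hidden layers of widths $d_1,\dots,d_L$. Each neuron applies $\sigma$ to an affine function of the inputs and earlier layers. The outputs are affine in the inputs and neurons. Weights are arbitrary reals and arithmetic is exact. The *size* is $\sum_i d_i$, and we put
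$$\kappa(f)=\prod_i(d_i+1)\le\min\{2^{\mathrm{size}},(\mathrm{width}+1)^L\}.$$
At constant depth, skip connections can be removed using $O(\text{size}+\text{input dimension})$ neurons.

- **Model-based RL.** Our networks compute $(F,r)$ exactly.
- **Policy-based RL.** A network *computes* a policy if it outputs the action exactly. For lower bounds we allow more. We say $f$ *drives* a policy if the first action is obtained from $f(s_1,\omega)$ by coordinatewise monotone maps, where $\omega$ is any independent random seed. This includes rounding, clipping and Gaussian exploration. Later actions are unrestricted.
- **Value-based RL.** We use the relative error from the experiments of Feng and Zhong, taken at the first step:
$$\mathrm{err}(f)^2=\frac{\mathbb E\,(f(s_1,a_1)-Q_1^*(s_1,a_1))^2}{\mathrm{Var}\,Q_1^*(s_1,a_1)}.$$
Here $a_1$ follows a specified optimal policy. The best constant has error $1$.

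### 2.3 Computational Complexity

From now on, circuit classes are non-uniform. A language $\mathcal L$ is in $\mathsf{AMEXP}$ if there are a polynomial $q$ and a language of pairs $\mathcal L'\in\mathsf{NP}$ with the following property. For $\psi\in\{0,1\}^n$ and a uniform string $\rho$ of length $2^{q(n)}$, the probability that $(\psi,\rho)\in\mathcal L'$ is $1$ if $\psi\in\mathcal L$, and at most $1/2$ otherwise.

This class contains $\mathsf{NEXP}$, which strictly contains $\mathsf{NP}$. It also contains $\mathsf{MAEXP}$, by padding the inclusion of $\mathsf{MA}$ in $\mathsf{AM}$ with perfect completeness (Babai and Moran, 1988; Fürer et al., 1989). Buhrman et al. (1998) proved that $\mathsf{MAEXP}\not\subseteq\mathsf{P/poly}$. Hence
$$\mathsf{AMEXP}\not\subseteq\mathsf{P/poly}.\tag{1}$$

## 3 The Separation between Model-based RL and Model-free RL

Both constructions in this section use one device. The agent must discard the leading $2^k$ bits of a word. The model is too small to do this itself, but it can check the agent's answer in $k+2$ steps.

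### 3.1 Digit MDP

**Definition 3.1 (Shift of order $k$).** Fix integers $m\ge1$ and $k\ge0$, a power of two $X\ge\beta_k$, and put $b=2m$ and $\delta=X/\beta_k$. Fix an integer $R\ge(3m)^kb^2X$. Actions are matrices in $\{0,\dots,R\}^{m\times3}$. A shift acts on a register $x\in\langle X\rangle$ and a table $C\in\mathbb Z^{m\times 3}$ as follows.

1. *Announce (one step).* Let $(u,v,p)$ be the first row of the action. The register becomes $x'=\min\{v,X-1\}$. The first row of $C$ becomes $(u,\,x-u,\,x')$, and the other rows become zero.
2. *Fold ($k$ steps).* Each row $(w,y,z)$ of $C$ and the corresponding row $(u,v,p)$ of the action produce the three rows
$$(u,y,p),\qquad(v,p,z),\qquad(0,\,bu,\,w-v).\tag{2}$$
Stack these into $D\in\mathbb Z^{3m\times3}$. The new table is $GD$, with $G$ uniform in $\{0,1\}^{m\times3m}$.
3. *Test (one step).* The shift *passes* if every row $(w,y,z)$ of $C$ has $z=2y$ and $w/\delta\in\langle2b^2\rangle$.

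The announcement is *correct* if $x'=\beta_kx\bmod X$.

With $j$ folds left, a row stands for the claim that $\delta$ divides $w$ and $z=\beta_jy$. A fold splits each claim into three easier ones and mixes them to keep the table small.

**Lemma 3.2.** *There is a deterministic strategy, called honest, that announces correctly and always passes. After an incorrect announcement, every strategy passes with probability at most*
$$\eta:=1-(1-2^{-m})^k\le k2^{-m}.$$
*Under any play, the table entries have absolute value at most $(3mb)^kR$.*

The proof is in Appendix A.1.

**Definition 3.3 (Digit MDP).** For $m\ge1$, $k\ge0$ and $T\ge2$, set $\beta=\beta_k$, $X=2\beta^T$ and $R=(3m)^kb^2X$. The MDP $\mathcal D(m,k,T)$ performs $T$ shifts of order $k$, so $H=T(k+2)$.

A state is $(t,j,e,x,C)$. Here $t$ counts the unfinished shifts, $j$ runs from $k+1$ down to $0$ within a shift, and the bit $e$ records whether all tests so far have passed. The initial state is $(T,k+1,1,x,0)$ with $x$ uniform in $\langle X\rangle$. The state space consists of the reachable states, and states with $t=0$ are absorbing.

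The only reward comes at the last test. It equals $(1+\mathbf 1[x\ge X/2])/2$ if all $T$ tests pass, and $0$ otherwise.

**Main Theorem (Representation complexity of Digit MDP).** *The following hold in $\mathcal D(m,k,T)$.*

*(a) The model is computed by a network of constant depth and size $O(m^3)$, with constants independent of $k$ and $T$.*

*(b) The honest policy has return $3/4$. Every policy driven by a network $f$ has*
$$J(\pi)\le\eta+\frac{\kappa(f)+1}{\beta}.$$

*(c) If $\eta\le1/2$, the honest policy is optimal from every initial state. With respect to this policy, every network $f$ has*
$$\mathrm{err}(f)^2\ge1-\frac{2\kappa(f)}{\beta^{T-1}}.$$

The proof is in Appendix A.2. Part (c) also covers $V_1^*$, since a network may ignore the action.

**Corollary 3.4.** *Let $k\ge4$ and $T=2$, so that $H=2k+4$.*

*(a) For $m=2k$, the model has $O(H^3)$ neurons. Every network with at most $2^{k-1}=2^{H/2-3}$ neurons has return at most $2^{-k}$ as a policy, and $\mathrm{err}^2\ge1-2^{-k}$ as a value function. The same holds for every network of depth $L$ with $\mathrm{width}+1\le2^{2^{k-1}/L}$.*

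*(b) For $m=1$, states have seven coordinates, actions have three, and the model has $O(1)$ neurons. A network that drives an optimal policy or computes $Q_1^*$ has at least $2^k-2$ neurons.*

The proof is in Appendix A.3.

### 3.2 $\mathsf{AMEXP}$ MDP: A Broader Class of MDPs

In the Digit MDP, the network must read a long word, and one may suspect that a better input encoding would remove the difficulty. We now give MDPs whose initial states are short bit strings and whose first decision is binary. The lower bound then holds for all polynomial-size circuits.

**Lemma 3.5.** *For each $\mathcal L\in\mathsf{AMEXP}$ there are a polynomial $\ell$ and a probabilistic polynomial-time machine $W$, with input $\psi\in\{0,1\}^n$ and oracle strings $\rho,\Pi$ of length $N=2^{\ell(n)}$, such that:*

- *if $\psi\in\mathcal L$, then for every $\rho$ some $\Pi$ makes $W$ accept with probability one;*
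- *if $\psi\notin\mathcal L$, then $\mathbb E_\rho\max_\Pi\Pr[W\text{ accepts}]\le2^{-n-3}$.*

The proof is in Appendix A.4.

**Definition 3.6 ($\mathsf{AMEXP}$ MDP).** Take $W$, $\ell=\ell(n)$ and $N$ from Lemma 3.5. Set $X=2^N$, $m=n+3+\ell$ and $R=(3m)^\ell b^2X$. Actions are as in Definition 3.1.

A state contains polynomially many control bits, words $\rho,\Pi,x\in\langle X\rangle$, and a table $C$. In the initial state $s_\psi$, the control bits encode $\psi$ and everything else is zero. An episode runs as follows.

1. If the first entry of the action is $0$, the agent gives up and receives $1/2$. Otherwise it continues. Let $a_0$ and $a_1$ be fixed actions of these two kinds.
2. The environment draws $\rho$ uniformly. At the next step, $\Pi$ is set to the first entry of the action, capped at $X-1$.
3. The environment runs $W$, one machine step at a time. Suppose $W$ asks for bit $i=\sum_{k<\ell}i_k2^k$ of an oracle, with bit $0$ the most significant. The environment copies that word into $x$, performs a shift of order $k$ for each $i_k=1$, and answers $\mathbf 1[x\ge X/2]$.
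4. The agent receives $1$ if $W$ accepts and all tests have passed.

After giving up or halting, the state is absorbing and pays nothing. The horizon is a polynomial bound on the length of this process.

**Theorem 3.7 (Representation complexity of $\mathsf{AMEXP}$ MDP).** *Let $\mathcal L\in\mathsf{AMEXP}$.*

*(a) The model is computed by a network of constant depth and size $\mathrm{poly}(n)$. The network can be printed in time $\mathrm{poly}(n)$, with each weight written as a signed sum of powers of two whose exponents are in binary.*

*(b) We have $Q_1^*(s_\psi,a_0)=1/2$. The value $Q_1^*(s_\psi,a_1)$ is $1$ if $\psi\in\mathcal L$, and at most $2^{-n-2}$ otherwise.*

*(c) For some $\mathcal L$, the following two tasks are $\mathsf{NEXP}$-hard and have no polynomial-size Boolean circuits: given $\psi$, make the optimal first decision; given $\psi$, approximate $Q_1^*(s_\psi,a_1)$ within $1/4$.*

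The proof is in Appendix A.5.

**Remark 3.8.** The option to give up comes from the $\mathsf{NP}$ MDP of Feng and Zhong. Part (c) excludes their log-precision MLPs and Transformers with no assumption and at any depth. By part (a), the hardness is not hidden in a long constant: the whole model has a short description.

## 4 The Separation between Policy-based RL and Value-based RL

A policy needs only the next $2^k$ bits of the register, whereas the value depends on what remains after all $T$ shifts. Increasing $T$ therefore separates the two.

### 4.1 Doubling MDP

We call $\mathcal D(1,0,T)$ the *Doubling MDP*. Its horizon is $2T$. It is a variant of the iterated maps of Telgarsky (2016) and Dong et al. (2020), arranged so that the optimal policy is easy.

**Theorem 4.1.** *In the Doubling MDP, networks of constant size compute the model and a policy that is optimal at every state and step. Every network $f$ has $\mathrm{err}(f)^2\ge1-2^{2-T}\kappa(f)$. In particular, error at most $1/2$ at depth $L$ requires $\mathrm{width}+1\ge2^{(T-3)/L}$.*

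The proof is in Appendix B.1.

### 4.2 Digit MDP with Many Shifts: A Broader Class of MDPs

**Theorem 4.2 (Three levels in one MDP).** *Let $k,T\ge2$ and $m=\lceil\log k\rceil+3$. In $\mathcal D(m,k,T)$:*

*(a) the model is computed with $O(\log^3k)$ neurons;*

*(b) a policy that is optimal from every initial state is computed with $O(2^k\log k)$ neurons, and return at least $1/4$ requires $2^k-4$ neurons;*

*(c) error at most $1/2$ in the value requires $(T-1)2^k-2$ neurons.*

The proof is in Appendix B.2. The value is thus larger than the policy by a factor $\Omega(H/(k\log k))$. The standard device of fixing the noise in rollouts (Ng and Jordan, 2000) shows that this is nearly the most possible.

**Theorem 4.3.** *Suppose networks of sizes $M$ and $S$ compute the model and a policy $\pi$ of an MDP. For every distribution on state-action pairs and every $\varepsilon>0$, some network of size at most $\lceil\varepsilon^{-2}\rceil H(M+S)$ approximates $Q_1^\pi$ with root mean square error at most $\varepsilon$.*

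The proof is in Appendix B.3. Taking $T=2^k$ in Theorem 4.2 and $\varepsilon=1/8$ in Theorem 4.3 gives the last row of Table 1.

## 5 Connections to Deep Reinforcement Learning

We now ask how much precision these separations need. Here "polynomial" refers to a parameter $n$.

**Corollary 5.1.** *Let $\lambda(n)\le2^n$ be an integer function with $\lambda(n)=\omega(\log n)$. There are two families of finite MDPs with horizon $O(n)$, whose models are constant-depth polynomial-size networks with $O(\lambda(n))$-bit words and weights, such that:*

*(a) In the first, constant-depth polynomial-size networks obtain return $o(1)$, against an optimum of $3/4$, and value error $1-o(1)$. If $\lambda(n)=n^{\omega(1)}$, this holds at every depth.*

*(b) In the second, an optimal policy has constant size, and constant-depth polynomial-size networks have value error $1-o(1)$.*

The proof is in Appendix C.1. Neither threshold on $\lambda$ can be lowered without a major advance in circuit complexity. This follows from the familiar polynomial-space algorithm for finite-horizon planning.

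**Proposition 5.2.** *Consider MDPs with polynomial horizon, polynomially many coordinates, a box of integer vectors as action set, and fair bits as noise. Suppose rewards are dyadic and polynomial-size Boolean circuits compute the model.*

*(a) If words have $O(\log n)$ bits and $\mathsf{PSPACE}\subseteq\mathsf{TC}^0$, then constant-depth polynomial-size networks compute $Q_h^*$ and an optimal $\pi_h^*$ for each $h$.*

*(b) If words have $\mathrm{poly}(n)$ bits and $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, then polynomial-size networks do so.*

The proof is in Appendix C.2.

**Extension to Other Architectures.** A *program of length $U$* is a sequence of $U$ operations from $+,-,\times,\div,\exp,\sqrt{\cdot}$ and $\mathbf 1[\,\cdot\ge0]$, with arbitrary real constants, that is defined on all real inputs. This covers sigmoid, tanh and ELU networks, and Transformers with softmax attention and layer normalization.

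**Theorem 5.3.** *Parts (b) and (c) of the Main Theorem hold for programs of length $U$, with $\kappa(f)$ replaced by $2^{O(U^3)}$. Hence the return and error bounds of Corollary 3.4(a) hold for all programs of length at most $c\,2^{H/6}$, where $c>0$ is an absolute constant.*

The proof is in Appendix C.3.

## 6 Conclusions

The hierarchy proposed by Feng and Zhong can be realized unconditionally once words are longer than logarithmic. Its two steps behave differently. Passing from the model to a good policy can require exponentially many neurons at any depth. Passing from the policy to an approximate value can require exponential width at constant depth, but otherwise costs only a factor $O(H)$. It remains open whether the Boolean lower bound in Theorem 3.7 can be made exponential.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Define the subgroups
$$\Lambda_j=\{(w,y,z)\in\mathbb Z^3:\ \delta\mid w,\ z=\beta_jy\}.$$

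**Completeness.** The honest announcement has $u=\delta\lfloor x/\delta\rfloor$, $v=\beta_k(x-u)$, and all other entries zero. It is correct. We maintain the following invariant: with $j$ folds left, every row lies in $\Lambda_j$ and satisfies
$$0\le w<\delta b^2\beta_j,\qquad0\le z\le(3m)^{k-j}b^2X.$$
This holds for $j=k$. For $j\ge1$, since $b^2\beta_j=(b\beta_{j-1})^2$, we can write $w/\delta=q\,b\beta_{j-1}+q'$ with $q,q'\in\langle b\beta_{j-1}\rangle$. The honest strategy plays
$$(u,v,p)=(\delta q,\ \delta q',\ \beta_{j-1}y).\tag{3}$$
This is a legal action, because $0\le u,v\le w<b^2X$ and $0\le p\le z\le R$.

All three rows in (2) lie in $\Lambda_{j-1}$, and hence so do the rows of $GD$. Each new first entry is a sum of at most $2m=b$ nonnegative terms below $\delta b\beta_{j-1}$. Each new third entry is a sum of at most $3m$ nonnegative terms, each at most $(3m)^{k-j}b^2X$. So the invariant holds for $j-1$. At $j=0$ it implies that the test passes.

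**Soundness.** If $(u,x-u,x')\in\Lambda_k$, then $X\mid\beta_ku$, so $x'=\beta_k(x-u)\equiv\beta_kx\pmod X$. An incorrect announcement therefore creates a row outside $\Lambda_k$.

Next, suppose the three rows in (2) lie in $\Lambda_{j-1}$. Then $z=\beta_{j-1}p=\beta_jy$, and $w=v+\beta_{j-1}bu$ is divisible by $\delta$. So $(w,y,z)\in\Lambda_j$. Consequently, if $C$ has a row outside $\Lambda_j$, then $D$ has a row $d\notin\Lambda_{j-1}$, whatever the action.

In a row of $G$, fix all entries except the coefficient of $d$. The two possible sums differ by $d$, so at most one lies in $\Lambda_{j-1}$. The rows of $G$ are independent and are drawn after the action. Thus $GD$ has a row outside $\Lambda_{j-1}$ with conditional probability at least $1-2^{-m}$. With probability at least $(1-2^{-m})^k$, the last table has a row outside $\Lambda_0$, and the test fails.

**Word Length.** After the announcement, all entries are bounded by $R$ in absolute value. If $B\ge R$ bounds the entries of $C$, then $bB$ bounds those of $D$, and $3mbB$ bounds those of $GD$. ∎

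### A.2 Proof of the Main Theorem

**Model.** We use the gadgets of Lemma D.1, which apply because all words are bounded integers. The announcement needs one minimum. The entries of $D$ are linear in the table and action, so a fold needs $9m^2$ products of a bit and a word. The test is a constant-depth Boolean combination of $m(2b^2+1)=O(m^3)$ integer equalities.

The network evaluates all three kinds of step in parallel. It selects one using $O(1)$ comparisons on the counters and $O(m)$ further bit products. The counters, flag and reward need $O(1)$ more neurons. This proves (a).

**Optimal Values.** Let the initial register be $x$. If all announcements are correct, the final register is $\beta^Tx\bmod 2\beta^T=(x\bmod2)X/2$. The honest policy therefore earns
$$v(x)=\frac{1+(x\bmod2)}2,$$
which has mean $3/4$ and variance $1/16$.

Under any policy, an episode with only correct announcements earns at most $v(x)$. Conditional on any history ending in the first incorrect announcement, the expected reward is at most $\eta$. Writing $s_x$ for the initial state and $a_x$ for the honest first action, we get
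$$v(x)\le Q_1^*(s_x,a_x)\le V_1^*(s_x)\le\max\{v(x),\eta\}.\tag{4}$$
For $\eta\le1/2$ these are equalities, so the honest policy is optimal.

**Policy Lower Bound.** Fix the seed $\omega$. The state $s_x$ is affine in $x$. By Lemma D.2, we can partition $\langle X\rangle$ into at most $\kappa=\kappa(f)$ intervals on which the first announcement $x'$ is monotone in $x$.

Write $x=i\delta+\tau$ with $i\in\langle\beta\rangle$ and $\tau\in\langle\delta\rangle$. The correct announcement is $\beta\tau$. Within one interval, list the correctly answered $x$ in increasing order. Their residues $\tau$ form a monotone sequence, so $\tau$ changes at most $\delta-1$ times. Whenever $\tau$ does not change, $i$ increases, and this happens at most $\beta-1$ times over all intervals together.

Hence at most $\kappa\delta+\beta$ values of $x$ are answered correctly. Dividing by $X=\beta\delta$, using $\delta\ge\beta$, and averaging over $\omega$ gives
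$$\Pr[\text{the first announcement is correct}]\le\frac{\kappa+1}\beta.\tag{5}$$
Together with Lemma 3.2, this proves (b).

**Value Lower Bound.** The pair $(s_x,a_x)$ is affine in $x$ on each of the $\beta$ blocks where $i$ is fixed. So $\langle X\rangle$ splits into at most $\beta\kappa$ intervals on which $f(s_x,a_x)$ is monotone.

Let $g(x)$ be $4f(s_x,a_x)-3$ clipped to $[-1,1]$. Let $\chi(x)=4v(x)-3=-(-1)^x$. Clipping does not increase the distance to $\chi$, so by (4),
$$\mathrm{err}(f)^2\ge\mathbb E(g-\chi)^2\ge1-2\,\mathbb E[g\chi].$$

An alternating sum of a monotone sequence in $[-1,1]$ has absolute value at most $2$. For even length, pairing consecutive terms bounds it by the total variation. For odd length, it lies, up to sign, between the first and last terms. Thus $\mathbb E[g\chi]\le2\beta\kappa/X=\kappa/\beta^{T-1}$, which proves (c). ∎

### A.3 Proof of Corollary 3.4

For (a), we have $\eta\le k4^{-k}\le2^{-k-1}$. Either hypothesis on the network gives $\kappa\le\sqrt\beta$. Also, $2/\sqrt\beta\le2^{-k-1}$ for $k\ge4$. Substitute these bounds in the Main Theorem.

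For (b), we have $\eta<1$. By (4), both $V_1^*(s_x)$ and $Q_1^*(s_x,a_x)$ equal $1$ for odd $x$ and are smaller for even $x$. An optimal policy must therefore announce correctly on every odd $x$. By (5), $\kappa\ge\beta/2-1\ge\beta/4$.

Moreover, $Q_1^*(s_x,a_x)$ is not monotone on any three consecutive integers. A network computing it thus has $X\le2\beta\kappa$, that is, $\kappa\ge\beta$. In both cases the size is at least $\log\kappa\ge2^k-2$. ∎

### A.4 Proof of Lemma 3.5

We follow Drucker (2011). Take $q$ and $\mathcal L'$ from Section 2.3, enlarging $q$ so that $K=2^{q(n)}\ge2n+8$. Let $c$ be the constant of Lemma D.3. For $\rho\in\{0,1\}^{cK}$, put $(\psi,\rho)$ in $\mathcal L''$ if every string $\rho'$ generated from $\rho$ in that lemma has $(\psi,\rho')\in\mathcal L'$. Then $\mathcal L''\in\mathsf{NP}$.

If $\psi\in\mathcal L$, every $\rho$ is accepted. Otherwise, at most a $2^{-K}$ fraction is accepted. Choose a constant $\gamma\in(0,1/2)$ with binary entropy at most $1/(2c)$. A Hamming ball of radius $\gamma cK$ then has at most $2^{K/2}$ points. So for $\psi\notin\mathcal L$, all but a $2^{-K/2}\le2^{-n-4}$ fraction of the strings $\rho$ are at relative distance more than $\gamma$ from every accepted string.

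Let $W$ run the verifier of Lemma D.4 for $\mathcal L''$ independently $n+4$ times, accepting if all runs accept. Completeness is perfect. The soundness error is at most $2^{-n-4}+2^{-n-4}$. Finally, pad both oracles with ignored bits to a common length $2^{\ell(n)}$. ∎

### A.5 Proof of Theorem 3.7

**Model.** The control bits hold the configuration, in one-hot encoding, of a polynomial-time machine that runs $W$ and schedules the shifts. One step of this machine is a local Boolean update, so it has constant depth and polynomial size.

The machine requests a word operation by writing its name on a tape and entering a special state. There are $O(\ell)$ operations: reading the first decision, drawing $\rho$, writing $\Pi$, copying a word, comparing $x$ with $X/2$, folding, and announcing or testing at each order $k<\ell$. As in Appendix A.2, each has constant depth and size $O(m^3)$. The network evaluates all of them and selects by bit products. Words are unchanged between operations, so Lemma 3.2 still applies.

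Take the bound $B$ in Lemma D.1 to be a power of two. Each weight is then a polynomially long sum of products of constantly many factors. These factors are small integers, $1/2$, $B$, $X$, and the numbers $X/\beta_k$. All exponents have $\mathrm{poly}(n)$ bits. This proves (a).

**Optimal Value Function.** Giving up earns $1/2$. If $\psi\in\mathcal L$, the agent can continue, write a suitable $\Pi$, and shift honestly. The shifts for query $i$ multiply the register by $2^i$ modulo $X$, so every answer is right and the reward is $1$.

Let $\psi\notin\mathcal L$, and suppose the agent continues. Condition on the first incorrect announcement, if there is one. By Lemma 3.2, the probability that one occurs and all tests pass is at most $\ell2^{-m}\le2^{-n-3}$.

If none occurs, a reward requires that $W$ accept with the true oracles $\rho,\Pi$. The coins of $W$ are independent of these two words, so this event has probability at most $2^{-n-3}$ by Lemma 3.5. Adding the two bounds proves (b).

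**Optimal Policy.** By (b), continuing is optimal exactly when $\psi\in\mathcal L$. An estimate of $Q_1^*(s_\psi,a_1)$ within $1/4$ also decides $\mathcal L$, by comparison with $5/8$. For (c), take the disjoint union of an $\mathsf{NEXP}$-complete language and a language given by (1). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Here $\beta=2$ and $\eta=0$. The bounds for the model and value are parts (a) and (c) of the Main Theorem. Error at most $1/2$ forces $\kappa\ge\frac34\,2^{T-2}\ge2^{T-3}$.

The honest action has $u=(X/2)\mathbf 1[x\ge X/2]$ and $v=2(x-u)$, which takes two neurons. Actions at test steps are ignored. From any state, an incorrect announcement forfeits the reward. All sequences of correct announcements produce the same registers, and honest announcements always pass. So this policy is optimal everywhere. ∎

### B.2 Proof of Theorem 4.2

We have $\eta\le1/8$, so the Main Theorem gives (a) and the optimality of the honest policy. It also shows that return $1/4$ forces $2\kappa\ge\kappa+1\ge\beta/8$, and that error $1/2$ forces $\kappa\ge\frac38\beta^{T-1}$. Taking logarithms gives both lower bounds.

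It remains to compute the honest policy. The announcement divides by a constant, with a quotient of $2^k$ bits. The action (3) needs $m$ such divisions, with quotients of at most $2^{j-1}+\lceil\log b\rceil$ bits. By Lemma D.1, all $k+1$ candidate actions together take $O(m2^k+mk\log b)=O(2^k\log k)$ neurons.

On every state these candidates are bounded integer vectors. Selecting one by the counter $j$ and clipping it to $[0,R]$ takes $O(mk)$ further neurons. ∎

### B.3 Proof of Theorem 4.3

Fix a noise sequence $\xi_1,\dots,\xi_H$. Composing the model and policy networks gives a network of size at most $H(M+S)$ that maps $(s,a)$ to the total reward of that rollout. Over random noise, its output has mean $Q_1^\pi(s,a)$ and variance at most $1$.

Average $\lceil\varepsilon^{-2}\rceil$ independent copies. The expected mean square error is at most $\varepsilon^2$, so some fixed choice of the noise attains this bound. ∎

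## C Proofs for Section 5

### C.1 Proof of Corollary 5.1

By Lemma 3.2 and Appendix A.2, the words and weights of $\mathcal D(m,k,T)$ have $O(T2^k+(k+1)\log(2m))$ bits.

For (a), take $\mathcal D(2k,k,2)$ with $k=\lfloor\log\lambda\rfloor$, so that $2^{k-1}>\lambda/4$. A polynomial-size network has $\log\kappa=O(\log n)$ at constant depth, and $\log\kappa\le\mathrm{poly}(n)$ in general. Under the respective hypotheses on $\lambda$, Corollary 3.4(a) applies for all large $n$.

For (b), apply Theorem 4.1 with $T=\min\{\lambda(n),n\}$. ∎

### C.2 Proof of Proposition 5.2

Suppose we are given the model circuits, the action box, and the horizon in unary. Evaluate the Bellman recursion depth first, enumerating actions and noise strings. The recursion has polynomial depth, and every value is a dyadic number with polynomially many bits. Hence one $\mathsf{PSPACE}$ language gives the bits of $Q_h^*$ and of the lexicographically first optimal action.

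Apply the assumed inclusion to this language and hard-wire the model. Lemma D.1 simulates the resulting gates by neurons. Output words are linear in their bits.

It remains to convert input words to bits. In (a), use one equality test for each possible value of a word, which has constant depth and polynomial size. In (b), add a constant to make the word nonnegative and use the division gadget. ∎

### C.3 Proof of Theorem 5.3

The lower bounds in Appendix A.2 use only that each output is monotone on the parts of a partition of any segment into at most $\kappa$ intervals. We show that $2^{O(U^3)}$ intervals, including single points, suffice for a program.

Parametrize the segment by $x$ and process the operations in order. On each current open interval, we maintain a chain as in Lemma D.5 such that the $i$-th computed value is a polynomial of degree at most $2^i$ in $x$ and the chain. Addition, subtraction and multiplication preserve this property.

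Before a comparison or square root, cut the interval at the zeros of the argument $y$, unless $y$ vanishes identically there. The comparison is then constant on each part. For an exponential, a division or a nonzero square root, append $g=e^y$, $g=1/y$ or $g=y^{-1/2}$ to the chain, using $\sqrt y=yg$ in the last case. The derivatives are $gy'$, $-g^2y'$ and $-g^3y'/2$, respectively. Each extension raises the degree of the chain by at most $2^U+3$.

The chain thus has length at most $U$ and degree $2^{O(U)}$. By Lemma D.5, each operation cuts an interval into $2^{O(U^2)}$ parts. A final cut at the zeros of the output's derivative leaves $2^{O(U^3)}$ monotone parts. This number is at most $\sqrt\beta$ when $U\le c\,2^{H/6}$ and $c$ is small enough. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Gadgets).** *On integer inputs, each of the following takes $O(1)$ neurons: a comparison, an equality test, a minimum, an AND, OR or majority of any number of bits, and the product of a bit with a word bounded by a constant $B$. For a constant integer $c\ge1$ and an input $0\le w<2^\nu c$, the bits of $\lfloor w/c\rfloor$ and the remainder take $2\nu$ neurons.*

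*Proof.* For an integer $z$, use
$$\mathbf 1[z\ge1]=\sigma(z)-\sigma(z-1),\qquad\mathbf 1[z=0]=\sigma(z+1)-2\sigma(z)+\sigma(z-1),$$
and $\min\{z,z'\}=z-\sigma(z-z')$. The Boolean gates are comparisons of sums. For a bit $e$ and $|z|\le B$,
$$ez=\sigma(z-B(1-e))-\sigma(-z-B(1-e)).$$
For division, compute $e_i=\mathbf 1[w-c\sum_{j>i}2^je_j\ge2^ic]$ for $i=\nu-1,\dots,0$. The quotient and remainder are affine in $w$ and these bits. ∎

**Lemma D.2 (Linear pieces).** *Every segment can be partitioned into at most $\kappa(f)$ intervals on which the network $f$ is affine.*

*Proof.* On an interval where all earlier layers are affine, each neuron of layer $i$ has at most one breakpoint. So this layer cuts the interval into at most $d_i+1$ parts. ∎

**Lemma D.3 (Expander walks; Ajtai et al., 1987).** *There are an integer $c$ and a polynomial-time map from $cK$ bits to a list of $O(K)$ strings of $K$ bits with the following property. For every subset of $\{0,1\}^K$ of density at most $1/2$, a uniform input puts the whole list in that subset with probability at most $2^{-K}$.*

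**Lemma D.4 (Proofs of proximity; Ben-Sasson et al., 2005).** *Let $\mathcal L''\in\mathsf{NP}$ be a language of pairs and let $\gamma>0$ be constant. There is a probabilistic verifier that reads $\psi$ and $|\rho|$, has oracle access to $\rho$ and to a proof of length $\mathrm{poly}(|\psi|+|\rho|)$, and runs in time $\mathrm{poly}(|\psi|,\log|\rho|)$. If $(\psi,\rho)\in\mathcal L''$, some proof is accepted with probability one. If $\rho$ has relative distance more than $\gamma$ from every $\rho'$ of the same length with $(\psi,\rho')\in\mathcal L''$, every proof is accepted with probability at most $1/2$.*

**Lemma D.5 (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004).** *Let $g_1,\dots,g_\nu$ be a chain of degree $\alpha\ge1$ on an open interval: each $g_i$ is analytic, and $g_i'$ is a polynomial of degree at most $\alpha$ in $x,g_1,\dots,g_i$. Then a polynomial of degree at most $\alpha$ in $x,g_1,\dots,g_\nu$ either vanishes identically on the interval or has at most $2^{O(\nu^2)}(2\alpha)^{O(\nu+1)}$ zeros there.*
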